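# Exact identifiability of spline factor models with any number of factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear factor models are usually identified through anchor features or an invertible decoder, so they need at least as many observed variables as latent ones. We study the NIFTY model of Xu, Winter, Herring and Dunson, whose factors are spline functions of independent uniform latent locations. We determine exactly when two parameter values give the same distribution. The result holds at every parameter value, for splines of any degree with unknown knots, and for any numbers of latent and observed variables. It needs no anchor features, rank condition or known residual variance. The number of latent locations, the residual covariance and the subspace spanned by each latent curve are always identified. The only remaining ambiguity in the distributions of the components is an exchange of finitely supported convolution factors. Such exchanges occur, and we give explicit conditions that exclude them. In particular, one noisy observed variable identifies any number of monotone polynomial factors. The main tool is an algebraic independence theorem for the moment generating functions of splines.

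## 1 Introduction

A factor model explains data $x_1,\ldots,x_N\in\mathbb R^P$ through unobserved variables, and these variables can be interpreted only as far as the distribution of the data determines them. Xu et al. (2023) introduced NIFTY, a linear factor model whose factors are monotone splines of $K$ independent uniform latent locations. Collecting the factors that share a location gives

$$
x_i=f_1(u_{i1})+\cdots+f_K(u_{iK})+\varepsilon_i, \tag{1}
$$

where each $f_k$ is a spline curve in $\mathbb R^P$ and $\varepsilon_i$ is Gaussian. Their Theorem 1 concerns identifiability of the loadings, the mappings and the residual covariance for a given $K$. It assumes an anchor feature for each location, known residual variances for the anchors, and a loading matrix of full column rank. Since data rarely come with anchors, they construct anchors and choose $K$ in a pre-training step.

Anchors are a standard device in this literature (Arora et al., 2013; Bing et al., 2020; Moran et al., 2022). Moran and Krishnan (2026) identify the latent dimension and the residual variances of a nonlinear model from two anchors per factor. Without anchors, uniqueness results for independent subspace analysis apply when the mixing matrix is invertible (Theis, 2006; Gutch and Theis, 2012). Other results cover injective additive decoders (Lachapelle et al., 2023), piecewise affine decoders with Gaussian mixture priors (Kivva et al., 2022), and analytic diffeomorphisms with Laplace-like sources (Manring and Huang, 2026). Wu (2026) allows a non-injective decoder whose affine branches are invertible. Several of these models permit dependence or interactions that (1) excludes, but their results concern at most as many latent variables as observed ones.

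The case $K>P$ is well understood for linear independent component analysis (Kagan et al., 1973; Eriksson and Koivunen, 2004; Wang and Seigal, 2026; Forré, 2026). There each component moves along a line, and the lines must be pairwise non-parallel. This theory does not separate curved components that span the same subspace, or two components on the same line.

We characterize all pairs of spline models (1) that have the same distribution. This shows that (i) $K$, the residual covariance and the span of each curve are identified at every parameter value; (ii) the distributions of the components can change only by exchanging finitely supported convolution factors; (iii) explicit conditions exclude such exchanges, and full column rank alone is one of them; and (iv) polynomial models with full-rank blocks have no exceptional parameter values, even when $P=1$.

Section 2 sets out the model and its ambiguities. Section 3 states the identifiability results and a consequence for posterior consistency. Section 4 discusses their limits. All proofs are in the appendix.

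## 2 The Spline NIFTY Framework

### 2.1 Linear factor model with spline factors

Dropping the observation index, the model is

$$
x=\Lambda\eta+\varepsilon,\qquad \eta_h=g_h(u_{k_h}),\quad h=1,\ldots,H,\qquad u_1,\ldots,u_K\overset{\text{iid}}\sim \mathrm U(0,1), \tag{2}
$$

with $\varepsilon\sim N_P(0,\Sigma)$ independent of the locations. Each $g_h$ is continuous, non-decreasing, and polynomial between finitely many knots. We count $0$ and $1$ among the knots. The model fitted by Xu et al. (2023) has degree one, fixed knots and diagonal $\Sigma$. Here $K$, $H$, the knots and the degrees are unknown, and $\Sigma$ is any positive semidefinite matrix.

Let $\Lambda^k$ and $g^k$ collect the $H_k$ columns and mappings with $k_h=k$. We call them the $k$th *block*. Its *latent curve* is $f_k=\Lambda^kg^k$. We write

$$
\mu_k=\text{law of }f_k(u_k),\qquad V_k=\operatorname{span}\{f_k(u)-f_k(0):0\le u\le1\}.
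$$

If $1$ and the entries of $g^k$ are linearly independent, $V_k$ is the column space of $\Lambda^k$. A constant curve only shifts the mean, so by convention no $f_k$ is constant. A parameter value $\Theta$ of this form is called a *spline model*. Tildes denote the corresponding objects of a second model $\tilde\Theta$.

### 2.2 Ambiguities in factors and loadings

The distribution of $x$ is unchanged if we relabel the blocks, shift the curves by vectors with sum zero, or replace $u_k$ by $1-u_k$. It is also unchanged by a change of basis within a block.

**Example 1** (Change of basis). Take $K=1$, $\Lambda=I_2$ and $g=(g_1,g_2)^\top$. Put

$$
\tilde\Lambda=\begin{pmatrix}1/\sqrt2&0\\-1/\sqrt2&1\end{pmatrix},\qquad \tilde g=(\sqrt2\,g_1,\ g_1+g_2)^\top .
$$

Then $\tilde\Lambda\tilde g=\Lambda g$. Both models have monotone mappings, unit columns and an anchor feature, but $\tilde\Lambda$ is not orthogonal. The rotations in Theorem 1 of Xu et al. (2023) must therefore be read as invertible matrices, which is also what their proof constructs.

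A less obvious ambiguity appears when $\Lambda$ does not have full column rank.

**Example 2** (Exchange of a discrete factor). Let $d=(1,1)^\top$, $c_1=1/4$ and $c_2=1/3$. For $k=1,2$, let $\varphi_k$ interpolate linearly between the values $0$, $(1/2,c_k)^\top$ and $d$ at $u=0,\frac12,1$. Extend it by $\varphi_k(u+1)=\varphi_k(u)+d$. Then

$$
\varphi_1(2u_1)+\varphi_2(u_2)\ \overset{d}{=}\ \varphi_1(u_1)+\varphi_2(2u_2),
$$

because both sides are distributed as $\varphi_1(u_1)+\varphi_2(u_2)+Bd$ with an independent $B\sim\text{Bernoulli}(1/2)$. Both models have increasing piecewise linear mappings with knots at multiples of $1/4$. Their latent curves differ, since the Bernoulli term has moved from one block to the other.

## 3 Theoretical Properties

All statements concern the marginal distribution of $x$, with the latent locations integrated out.

**Definition 1.** Two spline models are *equivalent* if they give the same distribution of $x$. They have *the same components* if $\tilde K=K$, $\tilde\Sigma=\Sigma$ and, after relabeling, $\tilde\mu_k=\delta_{b_k}*\mu_k$ for vectors $b_k$ with $\sum_kb_k=0$.

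We first describe all equivalent pairs. We then give conditions under which equivalent models have the same components, and recover the loadings and mappings from the components.

### 3.1 Equivalent models without anchor dimensions

Let $\mathcal R$ be the set of finitely supported complex measures on $\mathbb R^P$. It is a ring under convolution.

**Theorem 1.** *Let $P\ge1$. Two spline models $\Theta$ and $\tilde\Theta$ are equivalent if and only if the following hold.*

- *(number of latent locations) $\tilde K=K$.*
- *(residual covariance) $\tilde\Sigma=\Sigma$.*
- *(components) After relabeling, there are nonzero $\alpha_k,\beta_k\in\mathcal R$ such that*

$$
\alpha_k*\mu_k=\beta_k*\tilde\mu_k\quad(k=1,\ldots,K),\qquad \alpha_1*\cdots*\alpha_K=\beta_1*\cdots*\beta_K. \tag{3}
$$

*In that case $\tilde V_k=V_k$, and $\alpha_k$ and $\beta_k$ can each be chosen with support in a translate of $V_k$.*

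In Example 2, $\beta_1=\alpha_2=(\delta_0+\delta_d)/2$ and $\alpha_1=\beta_2=\delta_0$. The theorem says that every failure of identifiability of the components is an exchange of this kind, possibly with non-positive weights. Latent locations can never be merged or split.

### 3.2 Strict identifiability of the latent curves

An exchange requires some repetition within a curve. The following notion detects its absence.

**Definition 2** (Gap). Let $q$ be a real spline with a specified set of knots. Choose one of its intervals $[s,s']$, with polynomial $p$, a complex critical value $c$ of $p$, and an end $e\in\{s,s'\}$. The number $c-p(e)$ is a *gap* of $q$. It is *unrepeated* if it arises from exactly one such choice.

**Assumption 1.** Each block $k$ satisfies at least one of the following.

- **(a)** For some $\xi\in\mathbb R^P$ and some set of knots for $f_k$, the spline $\xi\cdot f_k$ has positive derivative between the knots and has an unrepeated gap.
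- **(b)** The curve $f_k$ has two pieces of degree one, each parallel to no other piece of degree one of $f_k$.
- **(c)** The curve $f_k$ is piecewise linear and $\dim V_k=1$. It has at least two maximal linear pieces, and their increments are linearly independent over $\mathbb Q$.
- **(d)** $V_k\cap V_j=\{0\}$ for every $j\neq k$.

Conditions (a)–(c) concern one block at a time, so the blocks may share a subspace or even coincide.

**Theorem 2.** *If $\Theta$ satisfies Assumption 1, every spline model equivalent to $\Theta$ has the same components as $\Theta$.*

No condition is placed on the competing spline model. Monotonicity of the mappings is not used in Theorems 1 and 2. It enters when a curve is recovered from its law.

**Proposition 1.** *Suppose $\tilde\mu_k=\delta_b*\mu_k$, and $\Lambda^k$ and $\tilde\Lambda^k$ have full column rank. Then $\tilde f_k=f_k\circ\iota+b$, where $\iota(u)=u$ or $\iota(u)=1-u$. Suppose also that, in both models, $1$ and the mappings of the block are linearly independent. Then $\tilde H_k=H_k$, and for some invertible matrix $T_k$,*

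$$
\tilde\Lambda^k=\Lambda^kT_k,\qquad \tilde g^k=T_k^{-1}g^k\circ\iota+\text{constant}.
$$

If the whole matrix $\Lambda$ has full column rank, every block satisfies (d). Theorem 2 and Proposition 1 therefore contain Theorem 1 of Xu et al. (2023), with the unavoidable ambiguities of Section 2.2. They show that its anchor and known-variance assumptions can be dropped and that $K$ need not be given. The next result needs full rank only within blocks, and so puts no bound on $K$.

**Proposition 2.** *Let $P\ge1$, and consider models in which each $\Lambda^k$ has full column rank.*

1. *Any two equivalent models with polynomial mappings have the same components.*
2. *Fix $\Lambda$, a partition of $[0,1]$ into $L$ intervals, and a degree $n\geq1$ with $(n,L)\ne(1,1)$. Then Assumption 1 holds for Lebesgue almost every choice of continuous splines $g_h$ with these knots, degree at most $n$ and positive derivatives.*

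For example, the law of the scalar $x=u_1^2+u_2^3+u_3^3+\varepsilon$ determines, among all spline models, that there are three latent locations. It also determines the residual variance and the three component laws up to shifts.

### 3.3 Posterior consistency

Theorem 1 allows $K$ to be inferred within the model. Let $\mathcal T$ be a finite disjoint union of compact sets of spline models, all with positive definite $\Sigma$. On each set the value of $K$, the block sizes, the knots and a degree bound are fixed.

**Proposition 3.** *Let the data be independent draws from $\Theta^0$, and let $\Theta^0$ lie in the support of a prior on $\mathcal T$. Then for every $\epsilon>0$,*

$$
\mathrm{pr}\big(K=K^0,\ \|\Sigma-\Sigma^0\|<\epsilon\mid x_1,\ldots,x_N\big)\to1\quad\text{almost surely}.
$$

*If $\Theta^0$ satisfies Assumption 1, the posterior also concentrates on every neighborhood of the set of models with the same components as $\Theta^0$.*

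## 4 Discussion

At the population level, the spline structure and the independence of the latent locations already supply the information that anchors and pre-training were meant to add. Example 2 shows that some condition is needed to identify the curves themselves. Assumption 1 is sufficient for this, and we do not claim that it is necessary. The exact criterion for equivalence is (3).

Theorem 1 cannot hold for arbitrary monotone mappings. When $P=1$, any sum of components has the law of a single monotone function of one uniform variable. That function can be approximated by splines, so exact identifiability gives no stability that is uniform in the number of knots. Rates of estimation for splines of bounded complexity remain to be studied, as do models with dependent latent locations.

## References

Arora, S., R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu, and M. Zhu (2013). A practical algorithm for topic modeling with provable guarantees. *International Conference on Machine Learning*, 280–288.

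Berman, P. H. and M. F. Singer (1999). Calculating the Galois group of $L_1(L_2(y))=0$, $L_1,L_2$ completely reducible operators. *Journal of Pure and Applied Algebra* 139, 3–23.

Bertrand, D. (2001). Unipotent radicals of differential Galois groups. *Mathematische Annalen* 321, 645–666.

Bing, X., F. Bunea, Y. Ning, and M. Wegkamp (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *The Annals of Statistics* 48, 2055–2081.

Eriksson, J. and V. Koivunen (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters* 11, 601–604.

Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Gutch, H. W. and F. J. Theis (2012). Uniqueness of linear factorizations into independent subspaces. *Journal of Multivariate Analysis* 112, 48–62.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

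Katz, N. M. (1990). *Exponential Sums and Differential Equations*. Princeton University Press.

Kivva, B., G. Rajendran, P. Ravikumar, and B. Aragam (2022). Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics* 90, 1151–1164.

Lachapelle, S., D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. arXiv:2307.02598.

Manring, I. and K. Huang (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Moran, G. E. and A. Krishnan (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.

Moran, G. E., D. Sridhar, Y. Wang, and D. Blei (2022). Identifiable deep generative models via sparse decoding. *Transactions on Machine Learning Research*.

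Ritt, J. F. (1927). A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Transactions of the American Mathematical Society* 29, 584–596.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

Theis, F. J. (2006). Towards a general independent subspace analysis. *Advances in Neural Information Processing Systems* 19, 1361–1368.

van der Put, M. and M. F. Singer (2003). *Galois Theory of Linear Differential Equations*. Springer.

Wang, K. and A. Seigal (2026). Identifiability of overcomplete independent component analysis. *Bernoulli* 32, 1713–1736.

Wu, P. (2026). Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

Xu, M., S. Winter, A. H. Herring, and D. B. Dunson (2023). Identifiable and interpretable nonparametric factor analysis. arXiv:2311.08254.

## A Proofs

For a compactly supported measure $\nu$, write $\hat\nu(z)=\int e^{z\cdot x}\,d\nu(x)$ for $z\in\mathbb C^P$, and put $F_k=\hat\mu_k$. These transforms are entire, so a convolution of nonzero compactly supported measures is nonzero.

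We identify elements of $\mathcal R$ with their transforms and write $\mathcal Q$ for the field of fractions of $\mathcal R$. The functions $z^Ie^{z\cdot v}$, for multi-indices $I$ and $v\in\mathbb R^P$, are linearly independent. Their finite linear combinations are called *exponential polynomials*.

A *piece* is a polynomial map $p:\mathbb R\to\mathbb R^P$ together with a compact interval. Its measure is the image under $p$ of Lebesgue measure on that interval. A *spline measure* is a finite complex linear combination of such measures. Spline measures include $\mathcal R$ and are closed under convolution with $\mathcal R$. Given a representation of a spline measure $\nu$, let $\nu^{\mathrm{nl}}$ be the part contributed by pieces of degree at least two.

### Auxiliary lemmas

**Lemma 1.** *If finitely many spline measures $\nu_I$ satisfy $\sum_Iz^I\hat\nu_I(z)=0$, then $\nu_I^{\mathrm{nl}}=0$ for every $I$.*

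*Proof.* A linear change of coordinates recombines the $\nu_I$ invertibly. We may therefore write $x=(y,x_*)$ and assume that the first coordinate of every piece has the same degree as the piece.

The union of the images of the pieces is semialgebraic of dimension at most one. Near all but finitely many of its points it is a graph $\{(y,h(y))\}$. On such a graph, the density in $y$ of a piece $p$ is a sum of terms $\pm\psi'(y)$. Here $\psi$ is a branch of the inverse of the first coordinate of $p$, and $(y,h(y))=p(\psi(y))$.

These functions are algebraic. If $p$ has degree $n$, every analytic continuation has the following properties.

- Near each $c\in\mathbb C$, the functions $\psi$ and $h$ are bounded, and $\psi'=O(|y-c|^{-1+1/n})$.
- If $n\ge2$, then $\psi'\to0$ as $y\to\infty$.

The hypothesis says that $\sum_I(-\partial)^I\nu_I=0$ as a distribution. Fix $\zeta\in\mathbb R^{P-1}$. Test this identity, near the graph, against a function of $y$ times $e^{\zeta\cdot x_*}$. If a piece of degree one contributes, then $h$ is affine and that piece has constant density, so its contribution is entire in $y$. Hence

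$$
\sum_{j\geq0}(-\partial_y)^j\big[\rho_j(y)e^{\zeta\cdot h(y)}\big]\ \text{ extends to an entire function},\qquad \rho_j=\sum_{I_*}\zeta^{I_*}\rho_{(j,I_*)}, \tag{4}
$$

where $\rho_I$ is the density of $\nu_I^{\mathrm{nl}}$ on the graph.

Suppose some $\rho_j$ is nonzero, and let $J$ be the largest such index. Integrate (4) $J$ times. This writes $\rho_Je^{\zeta\cdot h}$ as an entire function plus a combination of the functions $\rho_je^{\zeta\cdot h}$ with $j<J$, each integrated at least once. The singularities of these integrands are integrable. Thus no continuation of $\rho_J$ has a pole over a point of $\mathbb C$. Every continuation also tends to zero at infinity. An algebraic function with both properties is zero, a contradiction.

So every $\rho_j$ vanishes for every $\zeta$, and therefore every $\rho_I$ vanishes. Since $\nu_I^{\mathrm{nl}}$ has no atoms, it is zero. ∎

In particular, $\nu^{\mathrm{nl}}$ does not depend on the representation of $\nu$, and $(\alpha*\nu)^{\mathrm{nl}}=\alpha*\nu^{\mathrm{nl}}$ for $\alpha\in\mathcal R$.

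The next two lemmas use standard facts from differential Galois theory (van der Put and Singer, 2003, Chapters 1 and 2). Consider a linear differential system over a field with constants $\mathbb C$. A field generated by a fundamental matrix, with no new constants, is a *Picard–Vessiot extension*.

- Its group of differential automorphisms over the base field is a linear algebraic group. This group acts faithfully on the solution space, and its fixed field is the base field.
- An intermediate Picard–Vessiot extension corresponds to a closed normal subgroup, and its own Galois group is the quotient.
- A differential module is semisimple if and only if its solution space is a completely reducible representation.

We also use three facts about complex algebraic groups. A group with a faithful completely reducible representation is reductive. Closed normal subgroups of reductive groups are reductive. Every rational representation of a reductive group is completely reducible.

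Lemma 2 is a known consequence of the theory of Fourier transforms of differential modules with finite monodromy; see Katz (1990) for that theory. We include a direct proof.

**Lemma 2.** *Let $p\in\mathbb C[u]$ have degree $n\ge2$. The differential module*

$$
E_p=\mathbb C(t)[u]\big/(\partial_u+tp')\,\mathbb C(t)[u],\qquad \nabla=\partial_t+p,
$$

*over $\mathbb C(t)$, which has basis $1,u,\ldots,u^{n-2}$, is semisimple.*

*Proof.* Let $M=\mathbb C[t,u]/(\partial_u+tp')\mathbb C[t,u]$. The Weyl algebra $\mathcal D=\mathbb C\langle y,\partial_y\rangle$ acts on $M$ by $y=\nabla$ and $\partial_y=-t$. It acts on $\mathbb C(u)$ by $y=p$ and $\partial_y=(1/p')\partial_u$. The rule

$$
t^jg(u)\mapsto(-\partial_y)^j(g/p')
$$

defines a $\mathcal D$-linear map $M\to\mathbb C(u)$.

This map is injective. Represent a nonzero class as $\sum_{j\le J}t^jg_j$ with $J$ minimal. The case $J=0$ is clear. If $J\ge1$, minimality gives $p'\nmid g_J$. Then $g_J/p'$ has a pole at a point where $p$ has ramification index $m\geq2$. Each application of $\partial_y$ raises the order of this pole by $m$. So the image of the top term has pole order at least $Jm+1$, while the other terms have pole order at most $Jm-1$.

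Regard $M$ as a submodule of $\mathbb C(u)$. It contains $\mathbb C[u]$, and it is generated by $\mathbb C[u]$ because $g/p'=\partial_y\int g\,du$.

We claim that every $\mathcal D$-linear map $\pi$ from $M$ to a $\mathbb C[y]$-torsion $\mathcal D$-module $T$ is zero. Such a module is the direct sum over $c\in\mathbb C$ of the submodules $\bigcup_j\ker(y-c)^j$. We may therefore assume $T=\bigcup_jT_j$ with $T_j=\ker(y-c)^j$.

Choose a polynomial $r(y)$ that vanishes at $c$ and at all critical values of $p$, with $r'(c)=1$. Put $\vartheta=r(y)\partial_y$. The identity $(y-c)^j\partial_y=\partial_y(y-c)^j-j(y-c)^{j-1}$ shows that $\vartheta$ acts on $T_j/T_{j-1}$ as $-j$. So all eigenvalues of $\vartheta$ on $T$ are negative.

Since $p'$ divides $r(p)$, the operator $\vartheta$ preserves $\mathbb C[u]$. Since $\mathbb C[u]$ is finitely generated over $\mathbb C[y]$, the restriction of $\pi$ to it factors through $\mathbb C[u]/(p-c)^s$ for some $s$. Near a root $u_0$ of $p-c$ of multiplicity $m$,

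$$
\vartheta=\frac{u-u_0}{m}\,\big(1+O(u-u_0)\big)\,\partial_u .
$$

So the eigenvalues of $\vartheta$ on this finite-dimensional quotient are nonnegative. It follows that $\pi$ vanishes on $\mathbb C[u]$, and the claim is proved.

Now let $M_1\subset M$ be a $\mathcal D$-submodule. As a differential module over $\mathbb C(y)$, the field $\mathbb C(u)$ has a finite Galois group, so it is semisimple. Hence there is a $\mathcal D$-linear projection of $\mathbb C(u)$ onto $\mathbb C(y)M_1$. The induced map $M\to\mathbb C(y)M_1/M_1$ is zero by the claim. The projection therefore maps $M$ onto $M_1$, and $M_1$ is a direct summand of $M$.

Finally, every differential submodule of $E_p=\mathbb C(t)\otimes_{\mathbb C[t]}M$ is generated by its preimage in $M$. It is therefore a direct summand as well. ∎

The next lemma is the main step. It is an analogue of the Ostrowski–Kolchin theorem on antiderivatives (Kolchin, 1968). The use of a translation subgroup with reductive quotient follows Berman and Singer (1999) and Bertrand (2001). What is specific to splines is the behavior at $t=0$: the integrals are entire, while no nonzero solution of the homogeneous system is single-valued.

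**Lemma 3.** *Let $q_1,\ldots,q_m$ be real splines on $[0,1]$, and put $B_i(t)=\int_0^1e^{tq_i(u)}du$. Let $\mathbb K$ be generated over $\mathbb C(t)$ by finitely many functions $e^{\lambda t}$, including all those for which $\lambda$ is the value of some $q_i$ at one of its knots. If $1,B_1,\ldots,B_m$ are linearly independent over $\mathbb K$, then $B_1,\ldots,B_m$ are algebraically independent over $\mathbb K$.*

*Proof.* For a piece $p$ of degree $n\ge2$ on $[a,b]$, put $Y_j(t)=\int_a^bu^je^{tp(u)}du$ for $0\le j\le n-2$. Write $u^jp=Q_jp'+R_j$ with $\deg R_j\le n-2$. The leading term of $Q_j$ is $u^{j+1}/n$. Integration by parts gives

$$
Y_j'=\int_a^bR_je^{tp}du-\frac1t\int_a^bQ_j'e^{tp}du+\frac1t\big[Q_je^{tp}\big]_a^b .
$$

Stack these integrals, over all pieces of degree at least two, in a vector $Y$ of entire functions. Then

$$
Y'=(A_0+A_1/t)\,Y+\kappa, \tag{5}
$$

where $A_0$ and $A_1$ are constant and $\kappa$ has entries in $\mathbb K$. The matrix $A_1$ is triangular with diagonal entries $-(j+1)/n\in(-1,0)$. Pieces of degree at most one have integrals in $\mathbb K$. So $B=(B_1,\ldots,B_m)^\top$ equals $CY+\kappa_0$, with $C$ a constant matrix and $\kappa_0\in\mathbb K^m$.

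We work with meromorphic germs at $t=1$. Let $S$ be the solution space of the homogeneous part of (5). Let $\mathbb L$ be generated over $\mathbb K$ by the entries of these solutions, and let $\mathbb E=\mathbb L(Y)$. Both are Picard–Vessiot extensions of $\mathbb K$. Put $G=\mathrm{Gal}(\mathbb E/\mathbb K)$ and $G_0=\mathrm{Gal}(\mathbb E/\mathbb L)$.

Over $\mathbb C(t)$, the field $\mathbb L$ is the Picard–Vessiot extension of a direct sum of modules $E_p$ and modules of rank one. By Lemma 2, $\mathrm{Gal}(\mathbb L/\mathbb C(t))$ is reductive. So is its closed normal subgroup $\mathrm{Gal}(\mathbb L/\mathbb K)=G/G_0$.

For $g\in G$ we have $gY-Y\in S$. On $G_0$, the map $g\mapsto gY-Y$ is a homomorphism of algebraic groups into the additive group $S$. Its image is therefore a linear subspace $S_0$. This subspace is $G$-stable because $G_0$ is normal.

The reductive group $G/G_0$ acts by affine maps on $(Y+S)/S_0$. By complete reducibility, it fixes the class of $Y+s$ for some $s\in S$.

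Analytic continuation around $t=0$ defines an element $\sigma\in G$, and $\sigma Y=Y$. The eigenvalues of $\sigma$ on $S$ are $e^{2\pi i\lambda}$, where $\lambda$ runs over the eigenvalues of $A_1$. None equals one, so $\sigma-1$ is invertible on $S/S_0$. Since $(\sigma-1)s\in S_0$, we get $s\in S_0$. Consequently

$$
\{gY:g\in G\}=Y+S_0. \tag{6}
$$

Let $W$ be the $\mathbb E$-span of $CS_0$ in $\mathbb E^m$. It is $G$-stable, so its reduced echelon basis is fixed by $G$ and has entries in $\mathbb K$. If $W\ne\mathbb E^m$, some nonzero $\gamma\in\mathbb K^m$ annihilates $W$. By (6), $\gamma\cdot B$ is then fixed by $G$ and lies in $\mathbb K$. This contradicts linear independence, so $W=\mathbb E^m$.

Suppose $\Psi(B)=0$ for a polynomial $\Psi$ over $\mathbb K$. Let $s_1,\ldots,s_r$ be a basis of $S_0$. By (6), $\Psi(B+\sum_lc_lCs_l)=0$ for all $c\in\mathbb C^r$. This is a polynomial identity in $c$, so it holds for all $c\in\mathbb E^r$. Thus $\Psi$ vanishes on $B+W=\mathbb E^m$, and $\Psi=0$. ∎

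Lemma 3 gives no information on piecewise linear curves, which need a separate argument. For any finite collection of pieces of degree at most one, choose pairwise non-parallel vectors $a_1,a_2,\ldots$ representing their directions. Put $\ell_i(z)=z\cdot a_i$. A piece running from $v$ to $v'$ with velocity $ca_i$ has transform $(e^{z\cdot v'}-e^{z\cdot v})/(c\,\ell_i(z))$. Every combination of these pieces therefore has transform

$$
X_0+\sum_{i\geq1}X_i/\ell_i,\qquad X_i\in\mathcal R. \tag{7}
$$

The $X_i$ are unique, because $1,1/\ell_1,1/\ell_2,\ldots$ are linearly independent over $\mathcal Q$.

**Lemma 4.** *Let $F_1,\ldots,F_r$ and $\tilde F_1,\ldots,\tilde F_{\tilde r}$ be the transforms of the laws of non-constant continuous piecewise linear curves. Suppose $\prod_kF_k/\prod_j\tilde F_j\in\mathcal Q$. Then $r=\tilde r$ and, after relabeling, $F_k/\tilde F_k\in\mathcal Q$ for every $k$.*

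*Proof.* The exponential polynomials form a polynomial ring $\mathcal R[w]$. Here $w$ stands for $z$ wherever it appears outside an exponential. Take one curve with transform $F$, and let $D\neq\emptyset$ index the directions that it uses. By (7), $F=Z/\prod_{i\in D}\ell_i(w)$ with

$$
Z=X_0\prod_{i\in D}\ell_i(w)+\sum_{i\in D}X_i\prod_{j\in D\setminus\{i\}}\ell_j(w). \tag{8}
$$

For $i\in D$ we have $X_i(z)=\tau_i\ell_i(z)+O(|z|^2)$, where $\tau_i>0$ is the total length of the parameter intervals with direction $i$.

If $X_0=0$ and $|D|=1$, then $Z\in\mathcal R$. We show that in all other cases $Z$ has three properties in $\mathcal Q[w]$. It is irreducible. It is not associated to any $\ell_i$. Its associate class determines $D$.

Suppose first that $X_0\ne0$. The two terms of (8) are coprime homogeneous polynomials of consecutive degrees. In any factorization of their sum, one factor is homogeneous and so divides both terms. Hence $Z$ is irreducible. It is not homogeneous, and its top-degree part determines $D$.

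Suppose next that $X_0=0$ and $|D|\ge2$, so that $Z$ is homogeneous of positive degree. For nonzero $A\in\mathcal R[w]$, expand the exponentials in powers of $z$, keeping $w$ as a separate variable. Let $A^\circ\in\mathbb C[z,w]$ be the nonzero part of lowest degree in $z$. Then $(AA_*)^\circ=A^\circ A_*^\circ$, and

$$
Z^\circ(z,w)=\sum_{i\in D}\tau_i\,\ell_i(z)\prod_{j\in D\setminus\{i\}}\ell_j(w),\qquad Z^\circ(w,w)=\Big(\sum_{i\in D}\tau_i\Big)\prod_{i\in D}\ell_i(w). \tag{9}
$$

The polynomial $Z^\circ$ is linear in $z$, so any nontrivial factorization has a factor depending only on $w$. By the second identity, that factor divides $\prod_{i\in D}\ell_i(w)$. By the first identity, no $\ell_i(w)$ with $i\in D$ divides $Z^\circ$. Hence $Z^\circ$ is irreducible.

If $Z$ were reducible over $\mathcal Q$, clearing denominators would give $\gamma Z=AA_*$, with $0\neq\gamma\in\mathcal R$ and $A,A_*$ homogeneous of positive degree in $w$. But $\gamma^\circ Z^\circ$ has only one irreducible factor involving $w$, whereas $A^\circ A_*^\circ$ has at least two. So $Z$ is irreducible. The same comparison shows that the associate class of $Z$ determines $Z^\circ$ up to a scalar, and hence determines $D$ by (9). It also shows that $Z$ is not associated to any $\ell_i$, because $Z^\circ$ depends on $z$.

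Unique factorization in $\mathcal Q[w]$ now pairs the non-constant numerators in the two products. Paired curves have the same set $D$, so the ratio of their transforms lies in $\mathcal Q$. Each remaining transform has the form $X_i/\ell_i$. Unique factorization pairs these by their denominators. ∎

### Proof of Theorem 1

If the three conditions hold, multiply the identities in (3) and cancel $\prod_k\hat\alpha_k=\prod_k\hat\beta_k$. This gives $\prod_kF_k=\prod_k\tilde F_k$, so the models are equivalent. For the converse, assume that they are equivalent.

#### Identifiability of residual covariance

The curves are bounded. For real $z$ we therefore have $\log Ee^{tz\cdot x}=t^2z^\top\Sigma z/2+O(t)$ as $t\to\infty$. Hence $\tilde\Sigma=\Sigma$, and

$$
\prod_{k=1}^KF_k=\prod_{j=1}^{\tilde K}\tilde F_j. \tag{10}
$$

#### Reduction to one direction

Let $\mathbb F\subset\mathbb R$ be the countable field generated by the knots and polynomial coefficients of all curves in both models. Choose $\xi\in\mathbb R^P$ with coordinates algebraically independent over $\mathbb F$. Let $\Gamma\subset\mathbb F^P$ be the additive group generated by the values of the curves at their knots. Put

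$$
\mathbb K=\mathbb C\big(t,\ e^{t\xi\cdot v}:v\in\Gamma\big).
$$

Let each of $F$ and $\tilde F$ be a block transform or the constant $1$. We claim that

$$
F(t\xi)/\tilde F(t\xi)\in\mathbb K\quad\Longrightarrow\quad AF=\tilde A\tilde F\ \text{ for some nonzero exponential polynomials }A,\tilde A. \tag{11}
$$

Indeed, clearing denominators gives a finite relation

$$
\sum_{j\ge0,\ v\in\Gamma}t^je^{t\xi\cdot v}\big[a_{jv}F(t\xi)-\tilde a_{jv}\tilde F(t\xi)\big]=0
$$

with coefficients not all zero. All moments of the blocks lie in $\mathbb F$. Comparing powers of $t$ therefore gives a homogeneous linear system for $(a_{jv},\tilde a_{jv})$ with entries in $\mathbb F[\xi]$. So it has a nonzero solution in $\mathbb F[\xi]$.

By algebraic independence, the resulting relation remains true when $\xi$ is replaced by any vector in $\mathbb C^P$. Substitute $z/t$ for $\xi$. Fix $t\neq0$ such that the polynomials $\sum_jt^ja_{jv}(z/t)$ and $\sum_jt^j\tilde a_{jv}(z/t)$ in $z$ are not all zero. This gives $AF=\tilde A\tilde F$ with $A$ and $\tilde A$ not both zero. Then neither is zero, which proves (11).

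#### Matching the latent locations

Call a block *nonlinear* if its curve has a piece of degree at least two. For such a block $\mu_k^{\mathrm{nl}}$ is a nonzero positive measure.

If block $k$ is piecewise linear, then $F_k(t\xi)\in\mathbb K$. If it is nonlinear, then $F_k(t\xi)\notin\mathbb K$. Otherwise (11) would give $AF_k=\tilde A$, where $A=\sum_Iz^I\alpha_I\neq0$ with $\alpha_I\in\mathcal R$. Lemma 1 would then give $\alpha_I*\mu_k^{\mathrm{nl}}=0$ for all $I$, which is impossible.

Consider the $\mathbb K$-span of $1$ and all the functions $F_k(t\xi)$ and $\tilde F_j(t\xi)$. Choose a basis $1,B_1,\ldots,B_m$ from among them. By Lemma 3, $\mathbb K[B_1,\ldots,B_m]$ is a polynomial ring. In this ring the nonlinear blocks have degree one, and the others are nonzero constants. Unique factorization in (10) therefore pairs the nonlinear blocks of the two models so that $F_k(t\xi)/\tilde F_k(t\xi)\in\mathbb K$.

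For such a pair, (11) gives $AF_k=\tilde A\tilde F_k$. Write $A=\sum_Iz^I\alpha_I$ and $\tilde A=\sum_Iz^I\beta_I$ with $\alpha_I,\beta_I\in\mathcal R$. By Lemma 1,

$$
\alpha_I*\mu_k^{\mathrm{nl}}=\beta_I*\tilde\mu_k^{\mathrm{nl}}\qquad\text{for every }I.
$$

Thus $\alpha_I$ and $\beta_I$ vanish together, and otherwise $\beta_I/\alpha_I$ does not depend on $I$. It follows that $F_k/\tilde F_k=\tilde A/A\in\mathcal Q$.

Cancel the nonlinear blocks from (10). Lemma 4 applies to those that remain. We conclude that $\tilde K=K$ and that $F_k/\tilde F_k\in\mathcal Q$ for all $k$ after relabeling. Writing this ratio as $\beta_k/\alpha_k$ gives the first part of (3). The second part follows from (10).

#### Identifiability of the subspaces

Fix $\theta\perp V_k$. For a spline measure $\nu$, let $\nu^\theta$ be obtained by dropping the pieces on which $\theta\cdot p$ is constant. Equivalently, remove the restriction of $\nu$ to every hyperplane $\{\theta\cdot x=c\}$ of positive $|\nu|$-measure. This operation is well defined and linear, and it commutes with translations.

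Since $\mu_k^\theta=0$, (3) gives $\beta_k*\tilde\mu_k^\theta=0$, and hence $\tilde\mu_k^\theta=0$. So $\theta\cdot\tilde f_k$ is constant on every piece, and by continuity it is constant. This proves $\tilde V_k\subset V_k$. Equality follows by symmetry.

Now $\mu_k$ and $\tilde\mu_k$ are each carried by a coset of $V_k$. Restrict $\alpha_k*\mu_k=\beta_k*\tilde\mu_k$ to a coset on which it is nonzero. This replaces each of $\alpha_k$ and $\beta_k$ by its restriction to one coset. Their ratio is unchanged, so (3) still holds. ∎

### Proof of Theorem 2

We factor exponential sums as polynomials in several variables, as in Ritt (1927). Finitely many elements of $\mathcal R$ always lie in the group ring $\mathbb C[\Gamma]$ of a finitely generated subgroup $\Gamma\subset\mathbb R^P$. This is a ring of Laurent polynomials. It has unique factorization, and its units are the measures $c\delta_v$ with $c\ne0$. The width of the support in any direction is additive under convolution. Hence a divisor of a nonzero element supported on a translate of a subspace is also supported on a translate of that subspace.

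Take $\alpha_k,\beta_k$ from Theorem 1, supported on translates of $V_k$. Choose $\Gamma$ to contain their supports and those of the finitely many auxiliary measures defined below, which do not depend on $\alpha_k$ or $\beta_k$. After dividing out common factors, $\alpha_k$ and $\beta_k$ are coprime for each $k$. We first show that $\beta_k$ is a unit under (a), (b) or (d).

#### Condition (a)

Let $\nu$ be a spline measure and $v\in\mathbb R^P$. Restrict $\nu$ to a small ball around $v$, and push it forward by $x\mapsto\xi\cdot(x-v)$. Immediately to the right and left of zero, the result has algebraic densities $\rho_+$ and $\rho_-$. Their germs do not depend on the ball once it is small enough. Both continue holomorphically to a small upper half-disc at zero. Let $J_v\nu$ be the germ of $\rho_+-\rho_-$ there.

This germ is linear in $\nu$, and it vanishes for all but finitely many $v$. For any linear functional $\lambda$ on such germs, the map

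$$
\Phi(\nu)=\sum_v\lambda(J_v\nu)\,\delta_v\in\mathcal R
$$

satisfies $\Phi(\alpha*\nu)=\alpha*\Phi(\nu)$ for $\alpha\in\mathcal R$.

The spline $q=\xi\cdot f_k$ is strictly increasing, with positive derivative between knots. So $J_v\mu_k=0$ unless $v=f_k(e)$ for a knot $e$. At a knot, each adjacent piece $p$ of $q$ contributes $\pm\psi'(p(e)+\cdot)$, where $\psi$ is a branch of $p^{-1}$. The continuations of this term can have poles only over the gaps $c-p(e)$. Each such gap is a pole of some continuation, because $p(u)-y$ is irreducible and so all branches of $p^{-1}$ are reached.

Let $\omega$ be the unrepeated gap, arising at the knot $e_*$, and put $v_*=f_k(e_*)$. The algebraic germs with no pole over $\omega$ on any branch form a vector space. It contains $J_v\mu_k$ for $v\ne v_*$, and it does not contain $J_{v_*}\mu_k$. Choose $\lambda$ to vanish on this space and to equal one at $J_{v_*}\mu_k$. Then $\Phi(\mu_k)=\delta_{v_*}$, and (3) gives

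$$
\alpha_k*\delta_{v_*}=\beta_k*\Phi(\tilde\mu_k).
$$

By coprimality, $\beta_k$ is a unit.

#### Condition (b)

Write the transforms of $\mu_k-\mu_k^{\mathrm{nl}}$ and $\tilde\mu_k-\tilde\mu_k^{\mathrm{nl}}$ in the form (7). By Lemma 1 and the uniqueness of that form, (3) implies

$$
\alpha_k*\mu_k^{\mathrm{nl}}=\beta_k*\tilde\mu_k^{\mathrm{nl}},\qquad \alpha_k*X_i=\beta_k*\tilde X_i\quad(i\ge0). \tag{12}
$$

Thus $\beta_k$ divides every $X_i$. For each of the two directions in (b), $X_i$ is nonzero and supported on a line parallel to $a_i$. The support of $\beta_k$ then lies on two non-parallel lines, so $\beta_k$ is a unit.

#### Condition (d)

By (3) and coprimality, a prime factor of $\beta_k$ divides $\alpha_j$ for some $j\ne k$. Its support then lies in a translate of $V_k$ and in a translate of $V_j$, so it is a single point. This is impossible for a prime. Hence $\beta_k$ is a unit.

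#### Condition (c) and conclusion

Let $\mathcal C$ be the set of remaining blocks, all of which satisfy (c). For $k\in\mathcal C$, we have $F_k=X^{(k)}/\ell$ for a linear form $\ell$, with $X^{(k)}=\sum_{l=0}^Lc_l\delta_{v_l}$. Here $L\ge2$ and the vectors $v_l-v_0$, $1\le l\le L$, are linearly independent over $\mathbb Q$. Each $c_l$ is nonzero, since consecutive maximal pieces have different velocities.

For some integer $M$, the group $\Gamma$ embeds in a free abelian group with a basis containing the vectors $(v_l-v_0)/M$. In the corresponding Laurent ring, $X^{(k)}$ is a unit times $c_0+c_1y_1^M+\cdots+c_Ly_L^M$. This polynomial is irreducible, by Eisenstein's criterion in $y_L$ at a prime factor of the squarefree polynomial $c_0+\sum_{1\le l<L}c_ly_l^M$. So $X^{(k)}$ is irreducible in $\mathbb C[\Gamma]$.

The identities (12) hold for every block. They give $\tilde F_k=\tilde X^{(k)}/\ell$ with $\alpha_k*X^{(k)}=\beta_k*\tilde X^{(k)}$. The measure $\tilde X^{(k)}$ has total mass zero, so it is not a unit.

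Let $\Omega$ count prime factors with multiplicity. We have shown that

$$
\Omega(\alpha_k)-\Omega(\beta_k)=\begin{cases}\Omega(\alpha_k),&k\notin\mathcal C,\\ \Omega(\tilde X^{(k)})-1,&k\in\mathcal C.\end{cases}
$$

These numbers are nonnegative, and by (3) they sum to zero. So $\alpha_k$ is a unit for $k\notin\mathcal C$, and $\tilde X^{(k)}$ is irreducible for $k\in\mathcal C$. By (3), the products of the $X^{(k)}$ and of the $\tilde X^{(k)}$ over $\mathcal C$ are associated. After relabeling within $\mathcal C$, each $\tilde X^{(k)}$ is associated to $X^{(k)}$. Their supports are then parallel, so the corresponding linear forms are proportional.

Thus $\tilde F_k=c\,e^{z\cdot b_k}F_k$ for every $k$, and evaluation at zero gives $c=1$. Finally, (10) gives $\sum_kb_k=0$. ∎

### Proof of Proposition 1

Subtract $b$ from $\tilde f_k$. The two curves then have the same image $\mathcal S$, which is the support of $\mu_k$.

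Choose $\theta$ with $\theta^\top\Lambda^k=(1,\ldots,1)$. Then $\theta\cdot f_k$ is the sum of the mappings of the block, so it is non-decreasing. If it takes the same value at two points, so does every mapping. Hence $x\mapsto\theta\cdot x$ is a homeomorphism from $\mathcal S$ onto an interval. The second model gives a vector $\tilde\theta$ with the same properties.

These two homeomorphisms differ by a strictly monotone map, so $\theta\cdot\tilde f_k$ is monotone. It is continuous and has the same law as $\theta\cdot f_k$. By uniqueness of quantile functions, it equals $\theta\cdot f_k\circ\iota$. Injectivity on $\mathcal S$ gives $\tilde f_k=f_k\circ\iota$.

Under the linear independence assumption, the columns of $\Lambda^k$ and of $\tilde\Lambda^k$ are two bases of $V_k$. The remaining statements follow. ∎

### Proof of Proposition 2

*Part 1.* Let $f_k$ be a polynomial curve of degree at least two. Choose $\xi$ so that $\xi^\top\Lambda^k$ has positive entries and $q=\xi\cdot f_k$ has degree at least two. Then $q$ is strictly increasing on $[0,1]$. Place knots at the zeros of $q'$ in this interval. Let $c$ be a critical value of $q$ with smallest real part. Every gap at a knot other than $1$ has larger real part than $c-q(1)$. So $c-q(1)$ is unrepeated, and condition (a) holds.

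Theorem 1 pairs nonlinear blocks with nonlinear blocks, by (12). The argument for condition (a), applied in both models, shows that $\alpha_k$ and $\beta_k$ are both units. Paired nonlinear blocks therefore have the same law up to a shift.

Cancel these blocks from (10). Up to an exponential factor, each side is now a product of functions $(e^{z\cdot d}-1)/(z\cdot d)$, where $d$ is the increment of a linear block. The zeros of smallest norm of this product are $\pm2\pi i\,d/|d|^2$ for the longest increments $d$. So the two models share a longest increment up to sign. Cancel its factor and repeat. This matches the linear blocks up to shifts, and (10) shows that all the shifts sum to zero.

*Part 2.* Suppose $n=1$, so that $L\ge2$. For almost all slopes, a block with $H_k=1$ satisfies (c), and a block with $H_k\ge2$ satisfies (b).

Suppose $n\ge2$. Choose $\xi$ so that $\xi\cdot f_k$ is one of the mappings $g_h$. Almost everywhere, all its pieces have degree exactly $n$. List its gaps, with one entry for each piece, each end and each critical point counted with multiplicity. They are the roots of a monic polynomial $\Delta$ whose coefficients are rational functions of the spline coefficients. A simple root of $\Delta$ is an unrepeated gap.

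The polynomial $\Delta$ has no simple root exactly when it divides $(\Delta')^{\deg\Delta}$. This is an algebraic condition on the spline coefficients. It fails when all pieces equal one increasing polynomial with $n-1$ distinct critical values, by the argument in Part 1. So it holds only on a null set, and (a) holds almost everywhere. ∎

### Proof of Proposition 3

Let $p_\Theta$ be the density of $x$. It is continuous in $\Theta$, and compactness gives $|\log p_\Theta(x)|\le C(1+|x|^2)$ on $\mathcal T$. By dominated convergence, the Kullback–Leibler divergence of $p_\Theta$ from $p_{\Theta^0}$ is continuous in $\Theta$. The prior therefore gives positive mass to every Kullback–Leibler neighborhood of $p_{\Theta^0}$. Under this condition, the theorem of Schwartz (1965) states that the posterior probability of every weak neighborhood of the true distribution tends to one almost surely.

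Let $\mathcal U\subset\mathcal T$ be an open set containing all models equivalent to $\Theta^0$. The distributions given by $\mathcal T\setminus\mathcal U$ form a weakly compact set that excludes the true distribution. Hence the posterior probability of $\mathcal U$ tends to one almost surely. By Theorem 1, we may take $\mathcal U=\{K=K^0,\ \|\Sigma-\Sigma^0\|<\epsilon\}$. The second assertion follows in the same way from Theorem 2. ∎
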